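# Minimal Causes of Complexity in Hedonic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Peters and Elkind showed that deciding whether a stable outcome exists is NP-hard in every class of hedonic games whose agents can rank their friends freely and are sufficiently averse to enemies. We determine how much aversion is needed, assuming that friendship is mutual and that every friend is strictly preferred to being alone. Their theorem for the core requires that two enemies spoil a coalition containing two friends. We show that hardness persists if it takes $O(n^{1/2-\varepsilon})$ enemies, where $n$ is the number of agents. The exponent $1/2$ is optimal unless P = NP: for $130\lceil\sqrt n\rceil$ enemies, we construct a polynomial-time solvable class that meets all other conditions of that theorem. For Nash and individual stability, the corresponding number can be raised to $n^{1-\varepsilon}$. We also determine, for five stability concepts and every bound on the number of friends, which sets of their toxicity conditions force hardness and which are met by a tractable class. For the core and strict core without ties, we obtain such a classification that includes their conditions on triangles, under a mild restriction on the toxicity conditions.

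## 1 Introduction

In a hedonic game [Banerjee *et al.*, 2001; Bogomolnaia and Jackson, 2002], agents divide themselves into coalitions, and each agent cares only about the members of her own coalition. For most ways of representing preferences, it is hard to decide whether some partition is stable.

Peters and Elkind [2015] gave a common explanation for this. Suppose that a class of games lets each agent rank up to three friends in any way. Suppose also that an agent with no friend in her coalition would do at least as well alone, that one enemy spoils a coalition with one friend, and that two enemies spoil a coalition with two friends. Here a coalition is spoiled if it is worse than every pair with a friend. Then core existence is NP-hard for the class, whatever its other features. They proved similar theorems for individual deviations and for rankings without ties.

More precise results are known for particular classes, including additive games [Woeginger, 2013; Peters, 2017], friend-oriented games [Chen *et al.*, 2023] and roommate problems with short lists [Cseh *et al.*, 2016]. Zech and Bullinger [2026] prove general hardness theorems for deviation dynamics. These works do not address which of the hypotheses of Peters and Elkind are needed.

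In this paper, we find the limits of their three theorems. We work throughout with mutual friendships in which every friend is better than being alone. Our main result is that the "two enemies" above can be replaced by $n^{1/2-\varepsilon}$ enemies, but, unless P = NP, not by $130\lceil\sqrt n\rceil$. The second half rests on an algorithm for the roommate problem with ties. Whenever a stable matching exists, the algorithm finds a stable partition into rooms of size $O(\sqrt n)$, where an agent with two friends in her room counts as fully satisfied. We then classify the sets of conditions that force hardness. Table 1 compares the results with the original ones.

| Concept | Peters and Elkind assume | This is enough | This is not |
|---|---|---|---|
| CR | {0-1}, weak {1-1, 2-2} | weak {0-1, 1-1, 2-$b$} with $b=O(n^{1/2-\varepsilon})$ | $b=130\lceil\sqrt n\rceil$ |
| SNS | {0-1, 1-1}, weak {2-2} | as for CR | any two of the three |
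| NS, IS | strict {0-1, 1-1, 2-5} | strict {0-1, 1-1, 2-$b$} with $b=O(n^{1-\varepsilon})$ | one of the three non-strict |
| CR, SCR (no ties) | 4 friends, intolerance, weak {2-2, 3-3} | 3 friends, intolerance, weak {2-$b$}; or 3 friends, weak {2-1}; or 4 friends, weak {2-2} | 3 friends, strict {2-2, 3-3} |

*Table 1: Toxicity conditions that force NP-hardness, assuming P ≠ NP. In the last row $b$ is any constant, and the conditions common to all entries are omitted. See Sections 3 and 4.*

Our tractable classes are built for the purpose, and in several of them an agent's preferences depend on the rankings of others. They show what cannot be deduced from the conditions alone.

## 2 Preliminaries

A *hedonic game* consists of a set $N$ of $n$ agents and, for each $i\in N$, a weak order $\succcurlyeq_i$ on the coalitions containing $i$. In a partition $\pi$, agent $i$ belongs to $\pi(i)$. A coalition is *individually rational* (IR) if every member weakly prefers it to being alone, and a partition is IR if its coalitions are.

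A partition is *Nash stable* (NS) if nobody gains by moving to another, possibly empty, coalition. It is *individually stable* (IS) if every profitable move hurts a member of the coalition joined. It is in the *core* (CR) if no coalition *blocks* it, that is, is strictly better for all its members. It is in the *strict core* (SCR) if no coalition *weakly blocks* it, that is, is weakly better for all its members and strictly better for one.

Partition $\pi$ is *strongly Nash stable* (SNS) [Karakaya, 2011] if there is no partition $\pi'$ and non-empty set $H$ of *deviators* such that all deviators strictly prefer $\pi'$, and any two non-deviators are together in $\pi'$ exactly when they are together in $\pi$. *Strong individual stability* (SIS) [Aziz and Brandl, 2012] excludes only those deviations that hurt nobody who ends up with a deviator. We have SNS ⇒ SIS ⇒ CR and SCR ⇒ CR, and all six concepts imply IR.

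Classes of games are *polynomially representable*: a game has an encoding of polynomial length that lists its agents and allows coalitions to be compared in polynomial time. The problem $\alpha$-EXISTENCE asks whether a given game from the class has an $\alpha$-stable partition.

## 3 Properties of Preferences

A *profile* gives each agent $i$ a weak order $\geqslant_i$ on $N$ in which nobody else is tied with $i$. Agents above $i$ are her *friends*, and those below are her *enemies*. We require friendship to be mutual, so that it forms a graph $G$. A profile has *degree $d$* if everyone has at most $d$ friends. It is *strict* if nobody is indifferent between two friends.

Peters and Elkind formally allow a friend to be tied with $i$, although neither their reductions nor their numerical utilities use such ties. Our tractable classes rely on excluding them, since such a tie erases the difference between weak and strict toxicity below.

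The following conditions are theirs. Each is imposed on every agent $i$, and $j,j',k,k',\ell$ denote friends of $i$.

*Consistent on pairs.* We have $\{i,j\}\succ_i\{i\}$, and $\{i,j\}\succcurlyeq_i\{i,k\}$ iff $j\geqslant_i k$.

*{$a$-$b$}-toxic*, for $a\geqslant0$ and $b\geqslant1$. If $S$ contains exactly $a$ friends and at least $b$ enemies of $i$, then $\{i\}\succcurlyeq_i S$. The *strict* version requires $\{i\}\succ_i S$. The *weak* version requires only $\{i,j\}\succ_i S$ for all friends $j$.

*Triangle-appreciating.* If $j>_ik>_i\ell$ are consecutive, then $\{i,j,\ell\}\succ_i\{i,j\}$.

*Monotone on triangles.* If $j\geqslant_ij'>_ik>_ik'$, then $\{i,j,k\}\succ_i\{i,j',k'\}$.

*Intolerant in triangles.* For $j\neq k$, adding enemies to $\{i,j,k\}$ makes it strictly worse.

Let $\Gamma$ be a set of these conditions. A class *realises* $\Gamma$ on a family of profiles if a polynomial-time algorithm maps each profile in the family to a game in the class that is consistent on pairs and satisfies $\Gamma$. We call $\Gamma$ *hard* for $\alpha$ if $\alpha$-EXISTENCE is NP-hard for every class that realises it. We call it *easy* if the problem is in P for some such class. In our tractable classes, each game is encoded by its profile.

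A *matching* is a partition into singletons and pairs of friends. It is *stable* if no pair of friends blocks it. In a forest with an edge, some two friends are first choices of each other, because a tree has fewer edges than vertices. Repeatedly pairing off such friends gives a stable matching, which we call *greedy*.

## 4 Hardness Results and Their Limits

For $b(n)=2$, the conditions in our first result are those of Theorem 1 of Peters and Elkind.

**Theorem 1.** *Let $\Gamma$ consist of {0-1}-toxicity and weak {1-1, 2-$b(n)$}-toxicity, and consider profiles of degree 3.*

*(a) If $b(n)=O(n^{1/2-\varepsilon})$ for some $\varepsilon>0$, then $\Gamma$ is hard for CR. If $b(n)=o(\sqrt{n/\log n})$, then CR-EXISTENCE is not in P for any class realising $\Gamma$, unless the Exponential Time Hypothesis fails.*

*(b) If $b(n)\geqslant130\lceil\sqrt n\rceil$, then $\Gamma$ is easy for CR. This remains true on profiles of unbounded degree, and after adding strict {0-1}-toxicity, {1-1}-toxicity, and strict {$a$-$b(n)$}-toxicity for all $a$.*

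REMARK 1. Part (a) needs only weak {0-1}-toxicity, and it also holds for SIS and SNS.

We next classify arbitrary sets of conditions with constant parameters. The degree $d$ is fixed.

**Theorem 2.** *Let $\alpha\in\{\mathrm{CR},\mathrm{SIS},\mathrm{SNS}\}$. On profiles of degree $d$, a set of toxicity conditions is hard for $\alpha$ if $d\geqslant3$ and it contains, in any strength, {0-1}-, {1-1}- and {2-$b$}-toxicity for some $b$. Otherwise it is easy for $\alpha$.*

For individual deviations, the strength of the conditions matters.

**Theorem 3.** *Let $\alpha\in\{\mathrm{NS},\mathrm{IS}\}$. On profiles of degree $d$, with or without ties, a set of toxicity conditions is hard for $\alpha$ if $d\geqslant3$ and it contains strict {0-1, 1-1, 2-$b$}-toxicity for some $b$. Otherwise it is easy for $\alpha$. Hardness persists for $b=O(n^{1-\varepsilon})$, for any $\varepsilon>0$.*

REMARK 2. With ties, these strict conditions are also hard for CR when $b=O(n^{1-\varepsilon})$. Thus the square root in Theorem 1 arises because {1-1}-toxicity is not required to be strict.

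Call $\Gamma$ *regular* if, whenever it contains a toxicity condition with $a\geqslant3$, it also contains one with $a=2$. This excludes only sets that limit the enemies tolerated alongside three or more friends but set no limit for two friends. All sets in the theorems of Peters and Elkind are regular.

**Theorem 4.** *Let $\alpha\in\{\mathrm{CR},\mathrm{SCR}\}$, and let $\Gamma$ be a regular set of toxicity and triangle conditions. On strict profiles of degree $d$, the set $\Gamma$ is hard for $\alpha$ if all of the following hold, with toxicity in any strength:*

1. *$\Gamma$ contains {0-1}-, {1-1}- and {2-$b$}-toxicity for some $b$;*
2. *$\Gamma$ contains triangle-appreciation and monotonicity on triangles;*
3. *either $d\geqslant3$ and $\Gamma$ contains intolerance in triangles or {2-1}-toxicity, or $d\geqslant4$ and $\Gamma$ contains {2-2}-toxicity.*

*Otherwise it is easy for $\alpha$.*

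So in their Theorem 3, {3-3}-toxicity is redundant. One may also drop intolerance or lower the degree to 3, but not both.

## 5 The Reductions

Like Peters and Elkind, who build on Ronn [1990], we use odd cycles that are unstable unless a member finds a partner outside. It is not enough to lengthen the cycles of their construction. Under weak toxicity, a short path may form a coalition that delights its inner agents, while its two ends have nowhere better to go. Such a coalition can repair the parity of a cycle. We prevent this by giving most agents a long *tail* of admirers.

This section proves Theorem 1(a) and the hardness part of Theorem 2. The other proofs are in the appendices.

We reduce from satisfiability with clauses of two or three literals, where each literal occurs at most twice. The usual reduction from 3SAT to this problem has linear size [Tovey, 1984]. A variable $x$ has the *options* $x$ and $\neg x$, and the options of a clause are its literal occurrences. An occurrence of $\ell$ *clashes* with the option $\neg\ell$ of its variable. The formula is satisfiable iff we can choose one option for every variable and clause without a clash.

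Fix an even $L\geqslant4$. For every variable and every clause, create:

- a *ring*, which is a cycle $c_0,\dots,c_{3L}$ of odd length;
- a *selector* $s$;
- for each option, a *wire*, which is a path $u_1,v_1,\dots,u_{3L},v_{3L}$. Its *head* $u_1$ is joined to $s$. Its end $v_{3L}$ is joined to a *port* of its own among $c_0,c_L,c_{2L}$.

For each clash, join the two wires by a *clash edge*, using $v_L$ or $v_{2L}$ on each wire and using no agent twice. The ends of these edges are *contacts*. All ring and wire agents other than heads, ports and contacts are *guarded*. To every guarded agent $t_0$ attach a new path $t_1,\dots,t_L$, her *tail*.

Selectors are indifferent among their friends, and a guarded agent ranks $t_1$ as her last friend. The other rankings are as follows, with bracketed entries present only where the edge exists.

$$
\begin{aligned}
u_i&:\ v_{i-1}>v_i &\qquad c_i&:\ [\text{wire end}]>c_{i+1}>c_{i-1}\\
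v_i&:\ u_i>[\text{other contact}]>u_{i+1} & t_j&:\ t_{j-1}>[t_{j+1}]
\end{aligned}
$$

Here $v_0$ stands for the selector and $u_{3L+1}$ for the port.

The profile has degree 3, and a formula of size $m$ gives $L^2\leqslant n=O(mL^2)$. We use two features of the graph.

- **(G1)** Every cycle has more than $L$ agents, at least three of them guarded.
- **(G2)** A path whose two ends are ports or contacts is a clash edge or has at least $L$ edges.

**Proposition 1.** *Take a game on this profile that is consistent on pairs and weakly {0-1, 1-1, 2-$(L-2)$}-toxic. If the formula is satisfiable, the game has an SNS partition. If the core is non-empty, the formula is satisfiable.*

Call an agent *sad* in $S$ if she strictly prefers every pair with a friend to $S$. She is sad if she has no friend in $S$, if she has exactly one and $|S|\geqslant3$, or if she has exactly two and $|S|>L$.

### Satisfiable ⇒ Stable

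Choose options without a clash. On a chosen wire, pair $v_i$ with $u_{i+1}$ for $0\leqslant i\leqslant3L$. This covers the selector and one port. Pair the rest of the ring consecutively. On the other wires pair $u_i$ with $v_i$, and on tails pair $t_{2j-1}$ with $t_{2j}$. The result is a perfect matching $\pi$.

Every unused edge has an end who is a selector or who strictly prefers her partner:

- on a ring edge $c_ic_{i+1}$, it is $c_{i+1}$;
- on an edge between the selector and the port of a wire, it is the end nearer the selector;
- on a tail edge $t_jt_{j+1}$, it is $t_j$;
- on a clash edge, it is a contact on an unchosen wire.

Suppose that a set $H$ deviates to $\pi'$. No deviator is sad in $\pi'$. The non-deviators in a coalition of $\pi'$ all belong to one pair of $\pi$.

Suppose that $S\in\pi'$ contains a deviator and $|S|\geqslant3$. Her component in $G[S]$ has at least three agents. If it is a tree, it has two non-adjacent leaves. Both are sad, so both are non-deviators, which is impossible. Otherwise, by (G1), $|S|>L$ and $S$ contains three guarded agents. Each of them is sad or has her tail agent $t_1$ in $S$, who is then sad. This gives three non-deviators, again impossible.

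So each deviator ends up paired with a friend $j$ whom she prefers to her partner. As no pair blocks $\pi$, agent $j$ is not a deviator. Hence *the old partner of $j$ is a deviator*. We use this to rule out all agents in turn. Those who have a first choice, including selectors, do not deviate.

1. On an unchosen wire, $u_i$ can move only to $v_{i-1}$. The partner of $v_{i-1}$ is $u_{i-1}$ or, for $i=1$, a head who has her first choice. By induction nobody on this wire deviates.
2. On a chosen wire, $v_i$ can move only to an unchosen wire or to $u_i$, whose partner is $v_{i-1}$. Again nobody deviates.
3. A ring agent can now move only to her successor. The successor's partner is on a wire or is the next ring agent. Induction backwards from the chosen port excludes this.
4. On a tail, $t_{2j+1}$ can move only to $t_{2j}$. Induction along the tail excludes this.

Thus $H$ is empty, and $\pi$ is SNS.

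### Stable ⇒ Satisfiable

Let $\pi$ be in the core.

**Lemma 1.** *A guarded agent $t_0$ is not sad. If her coalition contains $t_1$, then it is $\{t_0,t_1\}$.*

*Proof.* If $t_j$ is sad and $t_{j+1}$ is in another coalition, then $\{t_j,t_{j+1}\}$ blocks, because $t_{j+1}$ is sad or paired with her second choice.

Suppose that $t_0,t_1\in S\in\pi$ and $|S|\geqslant3$. If $S$ contains the whole tail, then $t_1$ and $t_2$ are sad and block. Otherwise let $t_{j+1}$ be the first tail agent outside $S$. Then $t_j$ is sad, and $\{t_j,t_{j+1}\}$ blocks. This proves the second claim. The first follows from the opening observation with $j=0$. ∎

**Lemma 2.** *Every guarded agent on a ring, or with index at least $L$ on a wire, is paired with a friend.*

*Proof.* Otherwise, by Lemma 1, she has exactly two friends in her coalition $S$, and $|S|\leqslant L$. Let $T$ be her component in $G[S]$. It contains no head, since she is at distance at least $L$ from all heads. It contains no tail agent by Lemma 1, and it is a tree by (G1). Its leaves are sad, so they are ports or contacts. Two of them are joined by a path with between $2$ and $L-1$ edges, contradicting (G2). ∎

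Lemma 2 covers all friends of a port and all but one friend of a contact. So ports and contacts are each sad or paired with a friend.

Suppose that no port of some ring is paired with its wire. As the ring is odd, some $c_i$ is not paired within the ring. She is sad or paired with her tail, so $\{c_{i-1},c_i\}$ blocks. We may therefore choose, for each ring, a wire whose end is paired with its port.

On such a wire, suppose that $v_i$ is paired with $u_{i+1}$, where $i>L$. Then $u_i$ is paired with $v_{i-1}$, or else $\{u_i,v_i\}$ blocks. By induction, every contact on a chosen wire is paired with her last friend. A clash edge between two chosen wires would block, so the formula is satisfiable. This proves Proposition 1. ∎

For constant $b$, take a constant $L\geqslant b+2$. This gives the hardness part of Theorem 2. If $b(n)=O(n^{1/2-\varepsilon})$, then $b(n)=O(\sqrt m\,L^{1-2\varepsilon})$, which is at most $L-2$ for some $L$ polynomial in $m$.

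Finally, let $b(n)=o(\sqrt{n/\log n})$. Fix $\delta>0$ and take $L=2^{\lceil\delta m\rceil}$. Then $n/\log n=O(L^2/\delta)$, so $b(n)\leqslant L-2$ for large $m$. A polynomial-time algorithm would decide satisfiability in time $2^{O(\delta m)}$ for every $\delta$. The Exponential Time Hypothesis excludes this, also when $m$ is the size of the formula [Impagliazzo *et al.*, 2001]. This proves Theorem 1(a) and Remark 1.

The tails make the construction quadratic in $L$. Appendix A shows that the resulting square root is the true limit.

## 6 Applications

**Lenient additive games.** Let agents value each friend at $1$, $1+\delta/3$ or $1+2\delta/3$ and each enemy at $-\delta$, and let them add up these values. Here $\delta=\delta(n)\in(0,1/2]$ is an efficiently computable rational. Two enemies do not spoil a coalition with two friends, but the games are {0-1}-toxic and weakly {1-1, 2-$b$}-toxic for $b=\lceil1/\delta\rceil+2$. So CR-, SIS- and SNS-EXISTENCE are NP-hard whenever $\delta\geqslant n^{-1/2+\varepsilon}$.

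**Social fractional games.** Let agents value friends at $10$, $11$ or $12$ and everyone else at $0$, and let them average over the coalition. A pair of friends is worth at least $5$. One friend with an enemy gives at most $4$, and two friends with two enemies give at most $24/5$. By Theorem 2, SNS-EXISTENCE is NP-hard.

**3-Approval.** Let agents add the three highest values among the other members, or all values if there are fewer. Values $4,5,6$ for friends and $-12$ for enemies give strict {0-1, 1-1, 2-1}-toxicity, triangle-appreciation and monotonicity. By Theorem 4, SCR-EXISTENCE is NP-hard.

The last two cases are blank in the table of Peters and Elkind.

## 7 Conclusions

We have determined which toxicity conditions force hardness, and shown that the number of enemies tolerated alongside two friends has critical exponent $1/2$ for the core. Under the Exponential Time Hypothesis, the point at which a polynomial-time class appears is located up to a factor of order $\sqrt{\log n}$. It would be interesting to close this gap.

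We have not classified irregular sets in Theorem 4, nor triangle conditions for the other stability concepts. Another question is whether weaker conditions suffice when all agents must derive their preferences from their own rankings by one fixed rule.

## References

- H. Aziz and F. Brandl. Existence of stability in hedonic coalition formation games. *AAMAS*, 2012.
- S. Banerjee, H. Konishi and T. Sönmez. Core in a simple coalition formation game. *Social Choice and Welfare* 18, 2001.
- A. Bogomolnaia and M. O. Jackson. The stability of hedonic coalition structures. *Games and Economic Behavior* 38, 2002.
- J. Chen, G. Csáji, S. Roy and S. Simola. Hedonic games with friends, enemies, and neutrals: Resolving open questions and fine-grained complexity. *AAMAS*, 2023.
- Á. Cseh, R. W. Irving and D. F. Manlove. The stable roommates problem with short lists. *SAGT*, 2016.
- D. Gusfield and R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.
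- R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.
- R. W. Irving. An efficient algorithm for the "stable roommates" problem. *Journal of Algorithms* 6, 1985.
- M. Karakaya. Hedonic coalition formation games: A new stability notion. *Mathematical Social Sciences* 61, 2011.
- D. Peters. Precise complexity of the core in dichotomous and additive hedonic games. *ADT*, 2017.
- D. Peters and E. Elkind. Simple causes of complexity in hedonic games. *IJCAI*, 2015. arXiv:1507.03474.
- E. Ronn. NP-complete stable matching problems. *Journal of Algorithms* 11, 1990.
- C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8, 1984.
- W. T. Tutte. The 1-factors of oriented graphs. *Proceedings of the AMS* 4, 1953.
- G. J. Woeginger. A hardness result for core stability in additive hedonic games. *Mathematical Social Sciences* 65, 2013.
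- V. Zech and M. Bullinger. Deviation dynamics in cardinal hedonic games. *AAAI*, 2026.

## A Proof of Theorem 1(b)

Put $r=\lceil\sqrt n\rceil$ and $B=130r$. In a partition, agent $i$ *wants* her friend $j$ if she has at most one friend in her coalition and is not in a pair $\{i,k\}$ with $k\geqslant_ij$. A partition is *settled* if its coalitions are connected in $G$ and have at most $B$ members, and no two friends want each other.

**Proposition 2.** *There is a polynomial-time algorithm that, given a profile on at most $n$ agents with no cycle of length at most $B$, finds a settled partition or correctly reports that there is no stable matching.*

### The class

We first deduce the theorem. Given a profile, repeatedly remove the agents of a cycle of length at most $B$, and *designate* them as a coalition. Run the algorithm on the remaining agents. If it returns a partition, also designate its coalitions of size at least three.

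Each agent ranks coalitions in the following order:

1. her designated coalition, if it contains at least two of her friends;
2. pairs with friends, according to her ranking;
3. being alone, tied with her designated coalition if it contains just one friend;
4. everything else.

This game satisfies all conditions of Theorem 1(b).

If a settled partition was found, then together with the removed cycles it is in the core. Indeed, it is IR and contains all designated coalitions, so only two friends who want each other could block.

Otherwise only the cycles are designated. Each is the unique first choice of its members, so a core partition contains them all. On the other agents it would be a stable matching, and there is none. Thus the algorithm decides CR-EXISTENCE.

It remains to prove Proposition 2. We cut $G$ into small trees that communicate through one-way gates. Trees with several ways out are then stabilised by large coalitions.

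### Cutting the graph

Let $K_0=G$, and obtain $K_{j+1}$ from $K_j$ by simultaneously deleting all vertices of degree at most one. Put $K=K_r$. The following hold.

- **(K1)** Each vertex of $K_{j+1}$ has at least two neighbours in $K_j$.
- **(K2)** Every cycle, and every path with both ends in $K$, lies in $K$. Otherwise its earliest deleted vertex would still have had two neighbours.
- **(K3)** If a vertex of $K$ has a neighbour outside $K$, then a path of at most $r$ vertices outside $K$ leads from that neighbour to a leaf of $G$. Indeed, deletion times strictly decrease as we walk away from $K$.

Call a vertex of $K$ as in (K3) *anchored*. By (K2), the paths belonging to different anchored vertices are disjoint.

A *corridor* is a path of ten vertices of $K$, each of degree two in $K$. Choose a maximal family of disjoint corridors, and treat each one as follows.

If it has two anchored vertices, join their paths from (K3) by the part of the corridor between them. This gives a *plug*: a path of at most $2r+10$ vertices whose ends are leaves of $G$. At most two edges of $K$ leave a plug.

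Otherwise the corridor has five consecutive vertices $z_1,\dots,z_5$ of degree two in $G$. We mark one or two triples as *gates*.

- If $z_2$ strictly prefers $z_1$ to $z_3$, mark $(z_3,z_2,z_1)$.
- If not, and $z_4$ strictly prefers $z_5$ to $z_3$, mark $(z_3,z_4,z_5)$.
- If neither holds, mark $(z_1,z_2,z_3)$ and $(z_5,z_4,z_3)$.

In a gate $(w,x,y)$, call $w$ the *rear*, $x$ the *exit* and $y$ the *target*. We have $y\geqslant_xw$, and this is strict unless $y$ is the target of two gates. Apart from such targets, gates are disjoint.

Delete the vertices of all plugs and the edge $xy$ of every gate. Call the resulting components *pieces*.

**Lemma 3.** *Every piece has fewer than $59r$ vertices in $K$. In particular, it is an induced tree of $G$.*

*Proof.* First consider a path in a piece whose vertices lie in $K$ and have degree two there. Every chosen corridor has been cut, so none is a subpath of it. Hence chosen corridors meet only its first nine and last nine vertices. By maximality of the family, the path has at most 27 vertices.

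By (K2), the part of a piece in $K$ is connected. Suppose that it contains a connected set $T$ of $59r$ vertices. As $G$ has no short cycles, $T$ induces a tree. Let $q$ be the number of edges from $T$ to $K_{r-1}\setminus T$.

By (K1), each of these edges starts a non-backtracking walk with $r$ steps. If a walk met $T$, itself or another walk, there would be a cycle of length at most $61r$. Thus $qr\leqslant n$, and $q\leqslant r$.

Adding the $q$ edges to $T$ gives a tree, which has exactly $q$ leaves by (K1). It has fewer than $q$ vertices of degree at least three, and its vertices of degree two form fewer than $2q$ paths. The inner vertices of each such path have degree two in $K$, so the path has at most 29 vertices. Hence $|T|<q+58q\leqslant59r$, a contradiction.

The last claim follows from (K2) and the absence of short cycles. ∎

### Forming the coalitions

An exit is a leaf of its piece, adjacent to its rear. Call a piece $Q$ *open* in either of the following cases.

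1. It contains at least two exits. Let $T_Q$ be its smallest subtree containing all of them.
2. It contains exactly one exit, and some vertex $p\in Q$ is adjacent to a plug. Fix such a vertex and plug, and let $T_Q$ be the path from the exit to $p$.

In the second case, $p$ is not the exit, since both friends of an exit lie in her own corridor. So in both cases $T_Q$ contains the rears of all exits in $Q$. By (K2), it lies in $K$, as does the edge from $p$ to the plug.

The *blocks* are the trees $T_Q$ of the first kind, and the plugs together with the trees of the second kind assigned to them. Blocks are disjoint and connected. Each has at most $2\cdot59r+2r+10\leqslant B$ vertices. Apart from exits and ends of plugs, every member of a block has at least two friends in it.

No target lies in a block. Indeed, a target is not in a plug and has degree at most one in its piece. It could belong to $T_Q$ only as the vertex $p$, and then it would have three friends.

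Obtain $G'$ from $G$ by deleting all vertices of blocks except exits.

**Lemma 4.** *A stable matching $M$ of $G'$ yields a settled partition.*

*Proof.* An exit in a block can be matched only to her target. Remove the matched exits from their blocks. Use the reduced blocks as coalitions, and follow $M$ elsewhere. A reduced block is connected, and contains a plug or at least two rears.

Agents outside the reduced blocks do not want each other, because $M$ is stable. A member of a reduced block wants someone only if she has just one friend in it. If two such members of a block are friends, they form the whole block and do not want each other. For edges leaving the block there are three cases.

- The end of a plug has no friend outside the block.
- An unmatched exit is not wanted by her target, because $M$ is stable.
- The rear $w$ of a matched exit $x$ is not wanted by $x$, because $x$ is paired with a target $y\geqslant_xw$. ∎

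### Finding the matching

**Lemma 5.** *Every component of $G'$ has at most one cycle. If $G$ has a stable matching, then so does $G'$.*

*Proof.* Deleting the edges $xy$ of the gates splits $G'$ into trees. Each is a piece that is not open, a single exit of an open piece, or a part of an open piece with no exit. So each contains at most one exit. Direct the deleted edges from exit to target. Every tree then has out-degree at most one. Hence each component has at most one cycle, which passes through a directed cycle of these trees.

Components without a cycle have greedy matchings. In any other component, let $Z$ be the union of the trees on the directed cycle. Each contains both an exit and a target, so it is a piece that is not open. Having an exit, it is not adjacent to a plug.

Therefore every edge of $G$ leaving $Z$ is the edge $xy$ of a gate $(w,x,y)$ with $y\in Z$. A target of two gates forms a piece by itself and is not in $Z$. So $y$ is the unique first choice of $x$.

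Let $M$ be a stable matching of $G$. Let $Z^+$ consist of $Z$ and the exits that $M$ matches into $Z$. Keep $M$ on $Z^+$, and take a greedy matching on the rest of the component, which is a forest.

Only an edge leaving $Z^+$ could block. If it is $xw$ with $x\in Z^+\setminus Z$, then $x$ has her first choice. Otherwise it is $xy$ with $y\in Z$ and $x\notin Z^+$. Under $M$, agent $x$ wants $y$, so $y$ does not want $x$, and $y$ has kept her partner. Thus no edge blocks. ∎

Stable matching is a constraint problem with one variable per agent, her partner, and one binary constraint per edge. On a component of $G'$, we solve it by trying each value for one agent on the cycle, if there is one, and using dynamic programming on the remaining forest. If $G'$ has a stable matching, we apply Lemma 4. If not, then $G$ has none by Lemma 5. All steps take polynomial time, which proves Proposition 2. ∎

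## B Proof of Theorem 2

Hardness was shown in Section 5. In the *roommate game* of a profile, each agent ranks her pairs with friends first, then being alone, and then everything else. To *plant* a coalition is to make it the unique first choice of its members. The next lemma follows the top-coalition argument of Banerjee *et al.* [2001].

**Lemma 6.** *In a roommate game, plant disjoint coalitions, none of which is a singleton or a pair of friends. If the other agents induce a forest, then there is an SNS partition.*

*Proof.* List the planted coalitions, then the pairs of a greedy matching in the order of their formation, and then the singletons. Given a deviation, take a deviator $i$ from the earliest possible coalition, which is not a planted one. She ends up in a pair with a friend $j$ whom she strictly prefers to her present situation. By greediness, $j$ belongs to an earlier coalition with at least two members. None of them deviates, so they stay together. Hence $\{i,j\}$ cannot form. ∎

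If a required condition is missing in every strength, we greedily plant a maximal family of disjoint coalitions.

- *No {0-1}-toxicity.* Plant pairs of enemies. The other agents form a clique, which we also plant if it has at least three members.
- *No {1-1}-toxicity.* Plant connected triples.
- *No {2-$b$}-toxicity for any $b$.* Plant induced cycles.

In each case a forest remains, and only missing conditions are violated. By Lemma 6, every game in the class is a yes-instance.

For $d\leqslant2$, use roommate games; for the core this case is known [Cseh *et al.*, 2016]. Call a cycle *directed* if every member strictly prefers her successor. Any other cycle contains two friends who are first choices of each other. So all components other than directed cycles have greedy matchings, and the proof of Lemma 6 shows that these contain no deviators.

In a directed cycle, a single agent blocks with her predecessor. Thus an odd directed cycle makes the core empty, and an even one must be perfectly matched. Such a matching is not SNS, because all agents matched to their predecessors can move to their successors. It is SIS, because any such move hurts the successor. All three problems are therefore decided by inspecting the directed cycles. ∎

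## C Proof of Theorem 3

### Hardness

Take only the rings and wires of Section 5, with $L\geqslant b+2$. Give the head of each wire $e$ a new last friend $r_e$, who ranks that head first.

For each literal occurrence $e$, let $f$ be the option with which it clashes. Add an agent $z_e$, joined to $r_e$ and to a contact of her own among $v_L,v_{2L}$ on wire $f$. This contact $v_i$ ranks $u_i>z_e>u_{i+1}$, and $z_e$ has any strict ranking. The profile is strict and has degree 3. It has $O(mL)$ agents, so a polynomial $L$ suffices for $b=O(n^{1-\varepsilon})$.

In an IR coalition of size at least three, everyone has at least two friends, so it contains a cycle. Every cycle has more than $L$ agents and includes one of degree two in $G$. This contradicts strict {2-$b$}-toxicity. Hence IR partitions are matchings. Since $G$ has no triangles, nobody gains by joining a pair. For IR partitions, both NS and IS are therefore equivalent to:

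> (∗) Nobody strictly prefers a pair with a single friend to her own coalition.

*Satisfiable ⇒ Stable.* Match rings and wires as in Section 5, pairing the head of a chosen wire $e$ with $r_e$. For each unchosen occurrence $e$, pair $r_e$ with $z_e$. The single agents are $r_f$ for unchosen variable options $f$, and $z_e$ for chosen occurrences $e$. All their friends have their first choices, so (∗) holds.

*Stable ⇒ Satisfiable.* Every ring has a port matched to its wire. Otherwise some ring agent is single and her predecessor violates (∗). Choose one such wire per ring.

On a chosen wire $e$, if $v_i$ is matched to $u_{i+1}$, then $u_i$ cannot be single. By induction this holds for every $i$, and the head is matched to $r_e$. If a chosen occurrence $e$ clashed with a chosen option, then $z_e$ would be single and her contact would violate (∗).

For Remark 2, take the construction of Section 5 without tails, which has $O(mL)$ agents. As above, IR coalitions are singletons or pairs of friends. This replaces Lemmas 1 and 2 in the direction from stability to satisfiability. Conversely, the matching of Section 5 is in the core, as no pair blocks it.

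### Easy cases

Take the roommate game and make certain extra coalitions exactly as good as being alone. All non-strict toxicity conditions still hold. From an IR partition, only a move into a pair of friends can be profitable, so (∗) again characterises NS and IS.

*Degree at most two.* Use no extra coalitions. An odd directed cycle violates (∗) in every matching. Without one, there is a stable matching by Appendix B, and it satisfies (∗).

*No strict {0-1}-toxicity.* The extra coalitions are the pairs of enemies. Pairing two single agents preserves (∗), so we may assume that at most one agent is single. For even $n$, a stable partition always exists. For odd $n$, one exists iff, for some agent $s$, there is a matching avoiding $s$ that gives each friend of $s$ a partner at least as good as $s$. Since $d$ is fixed, this can be checked exhaustively.

*No strict {1-1}-toxicity, or no strict {2-$b$}-toxicity for any $b$.* The extra coalitions are the connected triples or the induced cycles, respectively. We show that a stable partition always exists. We use a theorem of Tutte [1953]: the vertices of a graph can be covered by disjoint edges and odd cycles iff every independent set $I$ has at least $|I|$ neighbours.

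Choose an independent set $D$, possibly empty, with neighbourhood $A$, so as to maximise $|D|-|A|$. Then $A$ can be matched into $D$. Otherwise, by Hall's theorem, some $A'\subseteq A$ has fewer than $|A'|$ neighbours in $D$, and deleting these from $D$ increases the difference. Let agents of $A$ move to better unmatched friends in $D$ for as long as possible.

The graph $G-D-A$ satisfies Tutte's condition, since a violating set could be added to $D$. Cover it by edges and odd cycles. We may take the cycles to be induced, because a chord splits an odd cycle into a shorter odd cycle and a path that can be perfectly matched. Split each cycle into a connected triple and pairs in the first case, and keep it whole in the second.

The resulting partition is IR. All single agents lie in $D$ and their friends lie in $A$, so (∗) holds. ∎

## D Proof of Theorem 4

### Hardness

An agent $i$ with exactly three friends $j>_ik>_i\ell$ satisfies

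$$\{i,j,k\}\succ_i\{i,j,\ell\}\succ_i\{i,j\}\tag{1}$$

by monotonicity and triangle-appreciation.

Start from the construction of Section 5 with $L\geqslant b+2$. On each wire, replace the edge $u_1s$ by a *switch* with *terminals* $u_1$ and $q_0$, followed by a path $q_0,q_1,\dots,q_L,s$. For $i\geqslant1$, agent $q_i$ prefers $q_{i-1}$. Terminals rank their friend outside the switch last. Selectors now have arbitrary strict rankings. We use one of two switches.

*Diamond.* This has degree 3 and is used with intolerance or {2-1}-toxicity. It has two more agents, with rankings $y:z>u_1>q_0$ and $z:y>q_0>u_1$. It *absorbs* a terminal by forming the triangle of that terminal with $y$ and $z$.

*Wheel.* This has degree 4 and is used with {2-2}-toxicity. It consists of ten triangles $T_i=\{y_i,y_{i+1},p_i\}$, with indices modulo 10, and the *chords* $p_3p_7$, $p_5p_9$, $p_4p_8$, $p_6p_{10}$. The terminals are $p_1=u_1$ and $p_2=q_0$. Each $p_i$ ranks $y_i>y_{i+1}$ above her third friend, and

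$$y_i:\ y_{i+1}>y_{i-1}>p_i>p_{i-1}.$$

By monotonicity and triangle-appreciation,

$$T_i\succ_{y_i}T_{i-1}\succ_{y_i}\{y_i,y_{i-1}\}.\tag{2}$$

The wheel absorbs $u_1$ by forming its odd triangles and even chords. It absorbs $q_0$ by forming its even triangles and odd chords. It has no 4-cycle: chords are disjoint, and the ends of a chord are at distance five when chords are removed.

*Stable ⇒ Satisfiable.* The argument of Section 5 never looks beyond a head, so it applies unchanged.

*Satisfiable ⇒ Stable.* On a chosen wire, absorb $u_1$ and pair off $q_0,\dots,q_L,s$ consecutively. On an unchosen wire, absorb $q_0$ and pair off $q_1,\dots,q_L$. Match everyone else as before, and call the partition $\pi$.

Suppose that $S$ weakly blocks $\pi$. Then nobody is sad in $S$. Every edge that is not a coalition of $\pi$ has an end who strictly prefers $\pi$. Within switches this follows from (1) and (2). On a new path, that end is the one nearer the switch, and elsewhere it is as in Section 5. So $|S|\geqslant3$, and everyone has at least two friends in $S$.

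No subgraph has minimum degree three. To see this, repeatedly delete agents with at most two remaining friends: tails, guarded agents, ports and contacts, the paths $q_1,\dots,q_L$, selectors, and terminals. A diamond then disappears, and a wheel disappears in the order $y_2,y_3,p_3,y_4,p_4,\dots$. Hence some member has exactly two friends in $S$, and $|S|\leqslant b+2\leqslant L$.

With wheels we have $b=2$, so $|S|\leqslant4$. As there are no 4-cycles, $S$ is a triangle $T_i\notin\pi$. But $y_{i+1}$ strictly prefers her coalition $T_{i+1}$, by (2).

With diamonds, every cycle not contained in a switch has more than $L$ agents. So does every path that leaves a switch and then enters a switch. Each component of $G[S]$ therefore consists of $y$, $z$ and one or both terminals of a diamond. Consider one component.

- If it contains the absorbed terminal, then $S$ is her triangle with some enemies added. She is worse off, by intolerance or {2-1}-toxicity.
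- Otherwise it is the other triangle, which one of $y,z$ finds strictly worse than $\pi$, by (1). Any further members of $S$ are her enemies, and leave her worse off for the same reason.

Thus $\pi$ is in the strict core.

### Easy cases

A *trio* of an agent consists of herself and two of her friends. In the *triangle game*, each agent ranks her trios first, ordered by their worse friend. Then come her pairs with friends, being alone, and everything else. This game satisfies every condition of Section 3, and its IR coalitions are the cliques of size at most three.

We modify it so that only conditions absent from $\Gamma$ are violated. For strict profiles, no pair weakly blocks a stable matching, and existence of a stable matching is decidable in polynomial time [Irving, 1985; Gusfield and Irving, 1989]. The following cases are exhaustive.

*1. No triangle-appreciation, or $d\leqslant2$.* For $d\leqslant2$ this condition is vacuous. Move the trios to just below being alone. Both problems become the stable matching problem. Peters and Elkind already point to this reason for tractability.

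*2. No monotonicity.* Plant a maximal family of disjoint triangles. The rest of the graph is triangle-free. The stable partitions consist of the planted triangles and a stable matching of the rest.

*3. Neither intolerance nor {2-1}-toxicity, and either $d=3$ or no {2-2}-toxicity.* While two remaining triangles share an edge, plant their union and remove it. Then do the same for triangles sharing a vertex, which can occur only if $d\geqslant4$. Such a union has no further edges, since those would create triangles sharing an edge.

Each planted agent has no enemy in her coalition, or has two friends and one enemy, or, in the second phase, two friends and two enemies. So $\Gamma$ holds. The remaining triangles are disjoint, and each is the best remaining IR coalition for its members. The stable partitions therefore consist of the planted coalitions, these triangles, and a stable matching of the rest.

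In the last three cases, the strict core is always non-empty.

*4. No {0-1}-toxicity.* Plant a maximal family of disjoint pairs of enemies. The other agents form a clique, which we plant if it has at least four members. The pairs and the clique form a partition in the strict core.

*5. No {1-1}-toxicity.* While some remaining agent $v$ has at least three remaining friends, consider her best three. If they form a clique, remove them together with $v$, and plant this set. Otherwise remove $v$ together with two of them who are enemies. Make this triple the unique first choice of its two ends, while $v$ continues to rank it as a trio.

Once all degrees are at most two, remove induced paths on three vertices in the same way. The remaining components are cliques of size at most three. Let $\pi$ consist of these cliques and the removed sets.

A weakly blocking coalition $S$ is IR and not in $\pi$, so it is a clique of size at most three. It cannot lie within a remaining clique. Let $P$ be the first removed set that it meets. Then $P$ is a triple and $S\cap P$ is its centre $v$, since the other members of removed sets have their unique first choices. For $v$ to be weakly better off, $S$ must contain two friends whom she ranks at least as high as the worse end of $P$. Both were present when $P$ was removed. So that end was not among her best three remaining friends, a contradiction.

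*6. No {2-$b$}-toxicity for any $b$.* By regularity, $\Gamma$ has no toxicity condition with $a\geqslant2$. Consider the components of the largest subgraph with minimum degree at least two. In a component with at least four agents, members with three or more friends in it rank it first. The other members rank it just below their trios, which respects intolerance.

Take all these components, including triangles, together with a greedy matching of the remaining forest. No pair weakly blocks. A triangle that is not a coalition lies in a larger component. One of its members has a third friend there, and so already has her unique first choice. Hence the partition is in the strict core. ∎
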